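\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\W}{\mathbb W}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\adr}[1]{\langle #1\rangle}

\begin{document}

\title[A Tree-Depth Dichotomy for Networks of Switched Systems]{A Tree-Depth Dichotomy for Robustly Complete Synthesis in Dissipative Networks of Deterministic Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the interconnection graphs on which switching controllers for large networks can be synthesized completely, at a cost per subsystem that does not grow with the network. The subsystems are deterministic, uniformly Lipschitz, and incrementally dissipative under a dwell-time, with quadratically bounded storage functions. The coupling matrix has bounded row sums and satisfies the usual dissipativity condition. Each subsystem has a given initial state and its own B\"uchi specification of bounded size, and completeness is required up to a fixed margin. If the graphs have bounded path length, we construct in linear time a sound and complete symbolic model of the whole network whose number of states is independent of the number of subsystems. Degrees may be unbounded, and all subsystems and weights may differ. On every other subgraph-closed class, synthesis is PSPACE-hard, already for identical affine subsystems and a safety specification. The size of our model is at most a tower of exponentials of height linear in the path length, and we show that linear height is unavoidable. Finally, determinism matters: with adversarial disturbances, the problem is PSPACE-hard on trees of height nine.
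\end{abstract}

\maketitle

\section{Introduction}
A symbolic model turns a control problem with a logic specification into a problem on a finite automaton \cite{Tab}. Incrementally stable switched systems have such models at every precision \cite{GPT}, but their size is exponential in the dimension. Swikir and Zamani proposed to build them one subsystem at a time for networks of switched systems, under a dissipativity condition \cite{SZ19} or a small-gain condition \cite{SZ21}. This removes the exponential cost of building the model, but not the cost of using it. The composed model of $N$ subsystems still has exponentially many states. The traffic controllers of \cite{SZ19} are therefore designed by assume-guarantee reasoning, which may fail even though a controller exists.

Here we ask when the synthesis step can also be made scalable without losing solutions. We use robust completeness in the spirit of \cite{Liu}: a method must find a controller whenever the specification can be met with a prescribed margin $\varepsilon$. The specification has to hold at every subsystem, over an infinite horizon.

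Several lines of work are close to this question. Compositional abstractions \cite{PPB,SGZ} produce models of product size, and compositional synthesis schemes such as \cite{MGW} give sufficient conditions. Nilsson and Ozay \cite{NO} control very large collections of switched systems by counting the subsystems in each abstract state. Their subsystems are dynamically independent, belong to a few nearly homogeneous classes, and interact through counting constraints. For finite systems, tree-depth is known to separate tractable from PSPACE-complete problems in reconfiguration \cite{Wro} and in autonomous Boolean networks \cite{EGHK}, and we borrow this viewpoint. A graph class has bounded tree-depth exactly when its paths have bounded length \cite{NOM}. The algorithms in \cite{Wro,EGHK} prune redundant branches of the graph. In our setting, branches are controlled separately and act on their neighbors through a sum with arbitrary real weights, so even identical branches cannot be discarded.

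Our main result, Theorem \ref{main}, concerns deterministic networks satisfying the uniform Lipschitz and dissipativity assumptions of Section \ref{prelim}. Suppose that no path of the interconnection graph has more than $d$ vertices. We partition the subsystems, in linear time, into a number of groups that is independent of $N$. If the problem is solvable with margin $\varepsilon$, then it is solvable with margin $\varepsilon/4$ using one switching signal per group, and a solution can be read off a symbolic model whose size is independent of $N$. The proof has two parts. First, on these graphs dissipativity bounds the error at each subsystem independently of $N$, with no small-gain condition. Second, the weighted effect of arbitrarily many branches can be reproduced at all times by boundedly many runs. For this we round network flows, an idea used by Baranyai \cite{Bar}, at each level of a depth-first search tree.

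We then show that the theorem is sharp in three respects. On cascades and rings, the problem is PSPACE-hard and solutions can require exponential length (Theorem \ref{ring}). This is a short reduction from corridor tiling \cite{vEB}, and it completes a dichotomy for all subgraph-closed classes (Corollary \ref{dich}). The dependence on $d$ is a tower of exponentials of linear height, and this is necessary (Theorem \ref{tower}). With adversarial disturbances, the problem is PSPACE-hard even on trees of height nine (Theorem \ref{game}).

These results classify graphs, with weights and dynamics left free. They do not exclude efficient synthesis for special models on other graphs, such as the two examples of \cite{SZ19}. As in \cite{NO}, controllers for deterministic networks are switching signals computed for a given initial state. Our constants are very large, and we do not propose the construction as a practical algorithm.

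\section{Notation and Preliminaries}\label{prelim}
\subsection{Notation}
We write $\N=\{0,1,\ldots\}$ and $[N]=\{1,\ldots,N\}$. The infinity norm and its induced matrix norm are written $\norm{\cdot}$, and the Euclidean norm is written $|\cdot|_2$. For a finite union of compact boxes $\X\subset\R^n$, let $\mathrm{span}(\X)>0$ be the shortest side of these boxes. If $0<\eta\le \mathrm{span}(\X)$, every point of $\X$ is within $\eta$ of the grid $[\X]_\eta=\X\cap\eta\mathbb Z^n$. The height of a rooted tree is the largest number of vertices on a path starting at the root.

\subsection{Networks of Switched Systems}
Fix a finite union of boxes $\X\subset\R^n$, a box $\W=[-R,R]^r$, a finite set of modes $P$, and a dwell-time $k_d\ge1$.

\begin{definition}
A network consists of maps $f_{i,p}:\X\times\W\to\X$ and $h_i:\X\to\W$, for $i\in[N]$ and $p\in P$, and a coupling matrix $M$ with blocks $M_{ij}\in\R^{r\times r}$ such that $\sum_j\norm{M_{ij}}\le1$ for all $i$. It evolves from given initial states $x_i(0)=x_i^0\in\X$ by
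\begin{equation}\label{dyn}
x_i(k+1)=f_{i,p_i(k)}\Big(x_i(k),\ \sum_{j}M_{ij}h_j(x_j(k))\Big).
\end{equation}
Its graph has an edge between $i\ne j$ whenever $M_{ij}\neq0$ or $M_{ji}\ne0$.
\end{definition}
Any other uniform bound on the row sums can be absorbed into the maps $h_i$. As in \cite{GPT,SZ19}, each subsystem has a clock $l\in\{0,\ldots,k_d-1\}$, which starts at $0$. We write $(p,l)\to(p',l')$ if either $p'=p$ and $l'=\min\{l+1,k_d-1\}$, or $l=k_d-1$, $p'\ne p$, and $l'=0$. A signal $p:\N\to P^N$ is \emph{admissible} if each component, with its clock, follows this relation.

\begin{assumption}\label{lip}
There is $L\ge1$ such that every $h_i$ is $L$-Lipschitz and
$\norm{f_{i,p}(x,w)-f_{i,p}(\hat x,\hat w)}\le L(\norm{x-\hat x}+\norm{w-\hat w})$
for all arguments.
\end{assumption}

\begin{assumption}\label{dis}
There are constants $0<\underline\alpha\le\overline\alpha$ and $0<\kappa<1$, functions $S_i$, and quadratic forms $s_i$ such that
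\begin{gather*}
\underline\alpha\norm{x-\hat x}^2\le S_i(x,\hat x,p,l)\le\overline\alpha\norm{x-\hat x}^2,\\
S_i(f_{i,p}(x,w),f_{i,p}(\hat x,\hat w),p',l')\le\kappa S_i(x,\hat x,p,l)+s_i(w-\hat w,h_i(x)-h_i(\hat x))
\end{gather*}
for all $x,\hat x\in\X$, $w,\hat w\in\W$, and $(p,l)\to(p',l')$. Moreover, for some $\mu_1,\ldots,\mu_N>0$,
\begin{equation}\label{lmi}
\sum_{i=1}^N\mu_is_i((My)_i,y_i)\le0\qquad\text{for all }y\in(\R^r)^N.
\end{equation}
\end{assumption}

\begin{remark}
Condition \eqref{lmi} is the compositionality inequality of \cite{SZ19}. The functions $S_i$ can be obtained from multiple storage functions as follows. Suppose that mode $p$ has a quadratically bounded storage function $V_p$ with rate $\kappa_0$ and supply rate $s^p$, and that $V_p\le\mu V_{p'}$ for all $p,p'$. Let $\vartheta\ge1$ satisfy $\vartheta\kappa_0<1$ and $\vartheta^{k_d-1}\ge\mu$. Then $\vartheta^lV_p$ satisfies the dissipation inequality with $\kappa=\vartheta\kappa_0$, for any supply rate that dominates each of the forms $\vartheta^js^p$, $p\in P$, $0\le j<k_d$.
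\end{remark}

\subsection{Specifications}
Fix a finite set $Q$, an element $q_0\in Q$, and a nonempty set $F\subseteq Q$.

\begin{definition}
A specification is a family of guards $g_i:Q\times P\times Q\times\X\to\R$, $i\in[N]$, each $1$-Lipschitz in its last argument. An admissible signal $p$ is a \emph{solution with margin} $\varepsilon\ge0$ if, for every $i$, there is a sequence $q_i(k)\in Q$ that starts at $q_0$, visits $F$ infinitely often, and satisfies
\[
g_i(q_i(k),p_i(k),q_i(k+1),x_i(k))\ge\varepsilon\qquad\text{for all }k
\]
along \eqref{dyn}. A \emph{solution} is a solution with margin $0$. Its \emph{length} is the least $k_0+\pi$, with $\pi\geq1$, such that $p(k+\pi)=p(k)$ for all $k\ge k_0$. The length is infinite if there is no such pair.
\end{definition}

A transition is forbidden by giving it the guard $-1$. Thus the subsystems may have different B\"uchi automata of bounded size, which covers local safety, fairness, and linear temporal logic requirements.

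We call $(\X,\W,P,k_d,L,\underline\alpha,\overline\alpha,\kappa,Q,q_0,F)$ the \emph{local data}. They do not include $N$, $M$, the weights $\mu_i$, the initial states, or the particular maps $f_{i,p},h_i,g_i$. The \emph{$\varepsilon$-synthesis problem} is to distinguish instances that have a solution with margin $\varepsilon$ from instances that have no solution.

\section{Storage Functions and Componentwise Error Bounds}\label{err}
In Sections \ref{err}--\ref{constr}, Assumptions \ref{lip} and \ref{dis} hold and no path of the graph has more than $d$ vertices. Fix a depth-first search forest of the graph. Its height is at most $d$, and every edge of the graph joins a vertex to one of its ancestors. Let $T_v$ consist of $v$ and its descendants.

Summing the storage functions over the whole network gives an error bound that grows with $N$. We avoid this by applying dissipativity only to errors that enter at a single subsystem.

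Let $B\subseteq[N]$, and fix an admissible signal and arbitrary $\X$-valued state sequences for the subsystems outside $B$. An \emph{$e$-trajectory} of $B$ is a sequence in $\X^B$ for which the initial condition and equation \eqref{dyn} hold up to an error of norm at most $e$, for every $i\in B$ and every $k$. Define
\[
\Gamma=\frac{\sqrt{\overline\alpha/\underline\alpha}}{1-\sqrt\kappa},\qquad D_0=1,\qquad D_{t+1}=D_t\big(1+L^2\Gamma(1+L^2D_t)\big).
\]

\begin{proposition}\label{shadow}
Let $T_v$ have height at most $t$. For every admissible signal and all outside sequences, each $e$-trajectory $\hat x$ of $T_v$ and the exact trajectory $x$ of $T_v$ satisfy $\norm{\hat x_i(k)-x_i(k)}\le D_te$ for all $i\in T_v$ and $k\in\N$.
\end{proposition}
\begin{proof}
Taking $x=\hat x$ in Assumption \ref{dis} shows that $s_i(w,0)\ge0$ for small $w$, and hence for all $w$. Therefore, when $y$ vanishes outside $T_v$, inequality \eqref{lmi} remains true with the sum restricted to $T_v$. It follows that $\sum_{i\in T_v}\mu_iS_i$ contracts by the factor $\kappa$ at each step along any two exact solutions on $T_v$ with the same signal and outside sequences. Suppose that at time $k'$ they differ only at $v$, by at most $e'$. Then at time $k\ge k'$ their difference $\Delta_v(k)$ at $v$ satisfies
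\begin{equation}\label{impulse}
\mu_v\underline\alpha\norm{\Delta_v(k)}^2\le\kappa^{k-k'}\mu_v\overline\alpha\, e'^2 .
\end{equation}
The weight $\mu_v$ cancels.

We use induction on $t$, with nothing to prove for $t=0$. Let $T_v$ have height at most $t+1$. Put $\tilde x_v=\hat x_v$. On the subtree of each child of $v$, let $\tilde x$ be the exact trajectory driven by $\hat x_v$ and the outside sequences. No edges join these subtrees, so by induction $\tilde x$ and $\hat x$ differ by at most $D_te$. Hence $\tilde x$ satisfies the initial conditions and \eqref{dyn} exactly away from $v$, and up to $e'=(1+L^2D_t)e$ at $v$.

Let $x^{(k')}$ be the exact solution on $T_v$ that equals $\tilde x(k')$ at time $k'$, and put $x^{(-1)}=x$. At time $k'$, the solutions $x^{(k')}$ and $x^{(k'-1)}$ differ only at $v$, by at most $e'$. Telescoping and \eqref{impulse} give
\[
\norm{\hat x_v(k)-x_v(k)}\le\sum_{k'=0}^k\norm{x_v^{(k')}(k)-x_v^{(k'-1)}(k)}\le\Gamma e'\le D_{t+1}e.
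\]
Consequently, on the subtree of each child, $\hat x$ is an $(e+L^2\Gamma e')$-trajectory when the driving sequence $\hat x_v$ is replaced by $x_v$. A second use of the induction hypothesis bounds its distance from $x$ by $D_t(e+L^2\Gamma e')=D_{t+1}e$.
\end{proof}

\section{Compositionality Result}
\subsection{Symbolic Runs of Clusters}
Fix $\varepsilon>0$ and put
\begin{gather*}
\eta=\min\Big\{\mathrm{span}(\X),\frac{\varepsilon}{16L^2D_d}\Big\},\qquad e_0=3L^2\eta,\qquad e_1=4L^2\eta,\\
Z=[\X]_\eta\times P\times\{0,\ldots,k_d-1\}\times Q.
\end{gather*}
A symbol $z=(\hat x,p,l,q)\in Z$ is \emph{accepting} if $q\in F$.

A \emph{cluster} $B$ is a nonempty union of subtrees $T_v$ whose roots are siblings. The roots of the forest count as siblings. Let $A(B)$ be the set of strict ancestors of the roots of $B$. Then $|A(B)|\le d-1$, and every edge leaving $B$ ends in $A(B)$. A \emph{context} for $B$ is any sequence in $Z^{A(B)}$.

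\begin{definition}\label{run}
An $e$-run of $B$ in a given context is a sequence in $Z^B$ such that, for every $i\in B$:
\begin{itemize}
\item[(R1)] $\norm{\hat x_i(0)-x_i^0}\le\eta$, $l_i(0)=0$, and $q_i(0)=q_0$;
\item[(R2)] at every step, with primes denoting the next time, $(p_i,l_i)\to(p_i',l_i')$,
\[
g_i(q_i,p_i,q_i',\hat x_i)\ge\frac\varepsilon2,\quad\text{and}\quad
\Big\Vert\hat x_i'-f_{i,p_i}\Big(\hat x_i,\sum_jM_{ij}h_j(\hat x_j)\Big)\Big\Vert\le e;
\]
\item[(R3)] $z_i(k)$ is accepting for infinitely many $k$.
\end{itemize}
\end{definition}

For $a\in A(B)$ and $z\in Z^B$, define the contribution of $B$ to the input of $a$, and its weight, by
\[
\Phi_a^B(z)=\sum_{j\in B}M_{aj}h_j(\hat x_j),\qquad m_a(B)=\sum_{j\in B}\norm{M_{aj}}.
\]

\begin{definition}
A map $\chi:B\to[K]$, not necessarily onto, is a $(K,\theta)$-coloring if the following holds. For every context and every $e_0$-run $z$ of $B$, there is an $e_1$-run $z'$ in the same context such that $z'_i=z'_j$ whenever $\chi(i)=\chi(j)$, and
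\[
\norm{\Phi^B_a(z'(k))-\Phi^B_a(z(k))}\le\theta\, m_a(B)\qquad\text{for all }a\in A(B),\ k\in\N.
\]
\end{definition}
The coloring is chosen before the context and the run. The error is measured relative to $m_a(B)$, so that it does not accumulate over the many clusters below $a$.

\subsection{Rounding Infinite Runs}
The next lemma replaces a weighted family of sequences by $J$ equally weighted ones. Its error is uniform in time.

\begin{lemma}\label{flow}
Let $\zeta_1,\ldots,\zeta_t$ be sequences in $Z^K$ in which every coordinate is accepting infinitely often. Let $\nu$ be a probability vector on $[t]$, and let $J\ge1$ be an integer. There are sequences $\xi_1,\ldots,\xi_J$ in $Z^K$ such that:
\begin{itemize}
\item[(i)] for all $j,k$ there is $c$ with $(\xi_j(k),\xi_j(k+1))=(\zeta_c(k),\zeta_c(k+1))$;
\item[(ii)] every coordinate of every $\xi_j$ is accepting infinitely often;
\item[(iii)] for every vector-valued map $G$ on $Z^K$ bounded in norm by $R$, and every $k$,
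\[
\Big\Vert\frac1J\sum_{j}G(\xi_j(k))-\sum_c\nu_cG(\zeta_c(k))\Big\Vert\le\frac{(2|Z|)^KR}{J}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Divide $\N$ into finite intervals, in each of which every coordinate of every $\zeta_c$ is accepting at least once. Attach to $\zeta_c(k)$ the set of its coordinates that have been accepting in the current interval, up to and including time $k$. This gives sequences in $\Omega=Z^K\times2^{[K]}$, where $|\Omega|=(2|Z|)^K$.

Fix a horizon $H$. Regard the augmented sequences as paths in the layered graph on $\{0,\ldots,H\}\times\Omega$, keeping only the vertices and arcs that they use. Add a source and a sink, and send $J\nu_c$ units along path $c$. Split every vertex into an arc, and close the flow by an arc from the sink to the source carrying $J$ units. Bound the flow on each arc by the floor and the ceiling of its present value.

A feasible circulation problem with integer lower and upper bounds has an integer solution \cite[Chapter 11]{Sch}. As the layered graph is acyclic, this solution decomposes into $J$ paths. At every vertex, the number of these paths differs from the original flow by less than one.

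For each $H$, there are finitely many $J$-tuples of paths with this last property, and truncation preserves the property. K\"onig's lemma gives a $J$-tuple of infinite paths. Let $\xi_1,\ldots,\xi_J$ be their projections to $Z^K$. Property (i) is immediate, and (iii) follows by summing over $\Omega$.

The attached sets are initialized and updated by a rule that is the same for all $c$, and they equal $[K]$ at the end of each interval. The new paths use only old arcs, so they obey the same rule and their sets also equal $[K]$ at those times. This proves (ii).
\end{proof}

\subsection{Composition of Colorings}
The following theorem is the compositional step. Its bound does not depend on the number of subtrees being joined.

\begin{theorem}\label{merge}
For every $K$ there is $K'$, depending only on $K$, $d$, $\varepsilon$, and the local data, with the following property. If sibling subtrees $B_1,\ldots,B_t$ have $(K,\theta)$-colorings $\chi_1,\ldots,\chi_t$, then their union $B$ has a $(K',\theta+\eta/d)$-coloring.
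\end{theorem}
\begin{proof}
Let $A=A(B)$ and $A^+=\{a\in A:m_a(B)>0\}$. Contributions to the other ancestors vanish. Put
\[
\rho=\frac{\eta}{4d^2},\qquad J=\Big\lceil\frac{(2|Z|)^KR}{\rho}\Big\rceil,\qquad
\lambda_c=\frac1t+\sum_{a\in A^+}\frac{m_a(B_c)}{m_a(B)}.
\]
Then $\lambda_c>0$ and $\sum_c\lambda_c\le d$. A point $\zeta\in Z^K$ defines a configuration $\zeta\circ\chi_c\in Z^{B_c}$. Set
\[
G_c(\zeta)=\Big(\frac{\Phi_a^{B_c}(\zeta\circ\chi_c)}{\lambda_c\,m_a(B)}\Big)_{a\in A^+}.
\]
Since $m_a(B_c)\le\lambda_cm_a(B)$, we have $\norm{G_c(\zeta)}\le R$. Let $\hat G_c$ be obtained by rounding each entry of $G_c$ toward zero to a multiple of $\rho$.

\emph{Types.} The type of $c$ consists of three objects:
\begin{itemize}
\item the set of $\zeta\in Z^K$ for which $\zeta\circ\chi_c$ satisfies (R1);
\item the set of $(z_A,\zeta,\zeta')\in Z^A\times Z^K\times Z^K$ for which the step from $\zeta\circ\chi_c$ to $\zeta'\circ\chi_c$ satisfies (R2), with $e=e_1$ and current context value $z_A$;
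\item the map $\hat G_c$.
\end{itemize}
With $s=|Z|^K$, the number of types is at most
\[
\Theta=2^{s+|Z|^ds^2}\lceil2R/\rho+1\rceil^{drs}.
\]

\emph{The coloring.} Consider one type, and let $\Lambda$ be the sum of its weights $\lambda_c$. Call an index of this type heavy if $\lambda_c>\rho\Lambda/(RJ)$, and light otherwise. There are fewer than $RJ/\rho$ heavy indices, and each gets a bin of its own.

Distribute the light indices over $J$ further bins, always choosing a bin of least current weight. The final weights $\Lambda_1,\ldots,\Lambda_J$ of these bins differ from one another by at most $\rho\Lambda/(RJ)$. With $\Lambda'=\sum_j\Lambda_j$, this gives
\begin{equation}\label{bins}
|\Lambda_j-\Lambda'/J|\le\rho\Lambda/(RJ).
\end{equation}
Color a vertex $i\in B_c$ by the type of $c$, the bin of $c$, and $\chi_c(i)$. The number of colors is at most
\begin{equation}\label{Kprime}
K'=K\,\Theta\,(J+\lceil RJ/\rho\rceil).
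\end{equation}

\emph{The new run.} Fix a context and an $e_0$-run of $B$. No edges join different $B_c$, so the run restricts to an $e_0$-run of each $B_c$. Replace this restriction by an $e_1$-run $\zeta_c\circ\chi_c$ supplied by $\chi_c$. Give the unused coordinates of $\zeta_c$ a constant accepting value. This changes $\Phi_a^B$ by at most $\theta m_a(B)$. The vector $(\Phi_a^B/m_a(B))_{a\in A^+}$ now equals $\sum_c\lambda_cG_c(\zeta_c(k))$.

Leave the runs of heavy indices unchanged. For each type with light indices, apply Lemma \ref{flow} to their sequences $\zeta_c$ with $\nu_c=\lambda_c/\Lambda'$. Give the run $\xi_j\circ\chi_c$ to every $c$ in bin $j$.

By Lemma \ref{flow}(i), the initial value and each step of $\xi_j$ occur at the same time, and thus with the same context value, in the run of an index of this type. Equality of types gives (R1) and (R2) on $B_c$. Lemma \ref{flow}(ii) gives (R3). We have obtained an $e_1$-run of $B$ that is constant on color classes.

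\emph{The error.} Consider the light indices of one type, with common map $\hat G$. Replacing $G_c$ by $\hat G$ in the old and the new sums costs at most $2\rho\Lambda$. By Lemma \ref{flow}(iii) and \eqref{bins},
\[
\Big\Vert\sum_{c\text{ light}}\lambda_c\hat G(\zeta_c(k))-\sum_j\Lambda_j\hat G(\xi_j(k))\Big\Vert
\le\rho\Lambda'+R\sum_j\Big|\Lambda_j-\frac{\Lambda'}J\Big|\le2\rho\Lambda.
\]
Summed over the types, the change in $\Phi_a^B/m_a(B)$ is at most $4\rho d=\eta/d$.
\end{proof}

\section{Construction of Symbolic Models}\label{constr}
We now define a symbolic model of the whole network, with the specification included, that has one symbol per color.

\begin{definition}
For $\chi:[N]\to[K]$, the symbolic model $\hat T_\chi$ has state set $Z^K$. A state $\zeta$ is initial if $\zeta\circ\chi$ satisfies (R1) for all $i$. There is a transition from $\zeta$ to $\zeta'$ if the step from $\zeta\circ\chi$ to $\zeta'\circ\chi$ satisfies (R2) with $e=e_1$ for all $i$. An infinite path from an initial state is accepting if $\zeta\circ\chi$ satisfies (R3) for all $i$. Its switching signal assigns to subsystem $i$ the mode component of $\zeta_{\chi(i)}(k)$.
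\end{definition}

In the running time below, $M$ is given as a list of its nonzero blocks. An operation is an arithmetic operation, a comparison, or an evaluation of some $f_{i,p}$, $h_i$, or $g_i$.

\begin{theorem}\label{main}
Fix the local data, $d\geq1$, and $\varepsilon>0$. There is $K$ with the following property. For every network satisfying Assumptions \ref{lip} and \ref{dis} whose graph has no path with more than $d$ vertices, and for all initial states and specifications, there is $\chi:[N]\to[K]$ such that:
\begin{itemize}
\item[(i)] the signal of every accepting path of $\hat T_\chi$ is a solution with margin $\varepsilon/4$;
\item[(ii)] if a solution with margin $\varepsilon$ exists, then $\hat T_\chi$ has an accepting path whose signal has length at most $(K+2)|Z|^K$;
\item[(iii)] $O(N)$ operations suffice to compute $\chi$ and $\hat T_\chi$, and to find such a path or report that no accepting path exists.
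\end{itemize}
Both $K$ and the number $|Z|^K$ of states are independent of $N$. They are bounded by a tower of exponentials of height $O(d)$ in a number that depends only on the local data and $\varepsilon$.
\end{theorem}
\begin{proof}
We first show that, for $1\le t\le d$, every subtree of height at most $t$ has a $(K_t,(t-1)\eta/d)$-coloring. Here $K_1=1$ and $K_{t+1}=K_t'+1$, with the prime defined by \eqref{Kprime}. For a leaf, keep the given run.

For any other $T_v$ of height at most $t+1\le d$, Theorem \ref{merge} gives a $(K_t',t\eta/d)$-coloring of $T_v\setminus\{v\}$. Give $v$ a new color. In an $e_0$-run of $T_v$, keep $z_v$, regard it as part of the context, and replace the run below $v$. The input of $v$ changes by at most $\eta$, so its error in (R2) is at most $e_0+L\eta\le e_1$. The contribution to each $a\in A(T_v)$ changes by at most $(t\eta/d)\,m_a(T_v)$. This proves the claim. A final application of Theorem \ref{merge} to the roots gives a coloring $\chi$ of $[N]$, with $K=K_d'$.

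(i) An accepting path has an admissible signal, and its grid states form an $e_1$-trajectory of the network. By Proposition \ref{shadow}, applied to each tree of the forest, the exact trajectory is within $D_de_1\le\varepsilon/4$ of it. The guards are at least $\varepsilon/2$ at the grid states, hence at least $\varepsilon/4$ at the exact states.

(ii) Take a solution with margin $\varepsilon$, and replace each state by a grid point within distance $\eta$. The guards stay above $\varepsilon-\eta\ge\varepsilon/2$. The error in \eqref{dyn} is at most $(1+L+L^2)\eta\le e_0$. We thus have an $e_0$-run of $[N]$, which the coloring turns into an accepting path of $\hat T_\chi$.

Acceptance requires infinitely many visits to at most $K$ sets of states. Hence some reachable strongly connected component contains a cycle and meets all of these sets. A shortest path to it, followed by a closed walk through the sets, gives the length bound.

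(iii) Every edge meeting $T_v$ joins a vertex of $T_v$ to one of its fewer than $d$ ancestors. The type of $T_v$ is therefore computed in $O(|T_v|)$ operations, by enumerating sets whose sizes do not depend on $N$. Assigning a subtree to its type and bin takes $O(1)$ operations. Since $\sum_v|T_v|\le dN$, the coloring costs $O(N)$. Each of the $|Z|^{2K}$ possible transitions of $\hat T_\chi$ is tested in $O(N)$ operations, and the search in $\hat T_\chi$ takes $O(1)$.

Finally, $D_{t+1}\le3L^4\Gamma D_t^2$, so $1/\eta$ and $|Z|$ are at most doubly exponential in $d$. If $K\ge\max\{2,|Z|,d,r,R/\eta\}$, then \eqref{Kprime} gives $K'+1\le2^{K^{O(K)}}$, with an absolute implied constant. Each of the $d$ levels thus adds a bounded number of exponentials.
\end{proof}

\begin{remark}
The resulting controller needs a common clock and no communication. Each subsystem stores a mode sequence whose length is independent of $N$. By Proposition \ref{shadow}, the specification remains satisfied along every $\varepsilon/(4D_d)$-trajectory, so the tolerated perturbation is also independent of $N$.
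\end{remark}

\section{Case Studies and Lower Bounds}
\subsection{Cascades and Rings}
Consider a rooted tree or a directed ring, and write $i^-$ for the parent of $i$ when it exists. A \emph{tiling system} consists of a finite set $P$ and relations $\mathcal H,\mathcal V\subseteq P^2$. A \emph{tiling} from an initial row $\sigma(0)\in P^N$ is a sequence of rows $\sigma(t)\in P^N$, $t\in\N$, such that $(\sigma_{i^-}(t),\sigma_i(t))\in\mathcal H$ and $(\sigma_i(t),\sigma_i(t+1))\in\mathcal V$ throughout.

\begin{lemma}\label{compile}
Fix a tiling system, $k_d\ge1$, and a rational $\gamma\in(0,1]$. There are an affine subsystem with nonnegative coefficients and supply rate $\gamma^2|w|_2^2-|y|_2^2$, and a polyhedral safety guard, with the following properties. On every rooted tree or directed ring, the network of its copies with $M_{ii^-}=I$ and all other blocks zero satisfies Assumptions \ref{lip} and \ref{dis}. For each initial row there are initial states such that:
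\begin{itemize}
\item[(i)] for every tiling, $p(k)=\sigma(\lfloor k/k_d\rfloor+1)$ is a solution with margin $\gamma/4$;
\item[(ii)] for every solution, $\sigma(0),p(0),p(k_d),p(2k_d),\ldots$ is a tiling.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathbf 1_p\in\R^P$ be the unit vector of $p$. The state is $x=(u^0,\ldots,u^{k_d},\bar w)$, with each part in $\W=[-1,1]^P$. Put $h(x)=u^0$ and
\[
f_p(x,w)=(\mathbf 1_p,u^0,\ldots,u^{k_d-1},\gamma w).
\]
Assumption \ref{lip} holds with $L=1$. Writing $\Delta$ for differences, the function
\[
S=|\Delta\bar w|_2^2+4|\Delta u^0|_2^2+\sum_{j=1}^{k_d}2^{1-j}|\Delta u^j|_2^2
\]
satisfies the dissipation inequality with $\kappa=1/2$ and the stated supply rate. For \eqref{lmi}, take $\mu_i=1$ on a ring. On a tree, give the root weight $1$, and give each of the $t$ children of a vertex $i$ the weight $\mu_i/t$.

Impose the constraints
\begin{equation}\label{safe}
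\bar w_\sigma/\gamma+u^1_{\sigma'}\le\tfrac32\quad\text{for }(\sigma,\sigma')\notin\mathcal H,\qquad
u^{k_d}_\sigma+u^0_{\sigma'}\le\tfrac32\quad\text{for }(\sigma,\sigma')\notin\mathcal V.
\end{equation}
Let the guard be $\gamma/2$ times the minimum of $1/2$ and all their slacks. It is $1$-Lipschitz.

Start with $u_i^j=\mathbf 1_{\sigma_i(0)}$ for $j<k_d$, and $u_i^{k_d}=\bar w_i=0$. All slacks are then at least $1/2$. Extend a signal by $p(k)=\sigma(0)$ for $-k_d\le k<0$. For $k\ge1$,
\[
u_i^j(k)=\mathbf 1_{p_i(k-1-j)},\qquad \bar w_i(k)=\gamma\mathbf 1_{p_{i^-}(k-2)},
\]
with $\bar w_i=0$ at a root. Thus \eqref{safe} says that every row $p(k)$ respects $\mathcal H$, and that rows $k_d$ steps apart respect $\mathcal V$. The guard is $\gamma/4$ when the constraints hold and $-\gamma/4$ otherwise. The signal in (i) is admissible, so both claims follow.
\end{proof}

\begin{theorem}\label{ring}
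Fix $k_d\ge1$ and a rational $\gamma\in(0,1]$. Each of the following holds, on directed paths and on directed rings, for a fixed subsystem and safety guard of the form in Lemma \ref{compile}:
\begin{itemize}
\item[(i)] the $(\gamma/4)$-synthesis problem is PSPACE-hard;
\item[(ii)] for every $N\ge3$, some instance has a solution with margin $\gamma/4$, but no solution of length less than $2^N$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the standard encoding of computations by tilings \cite{vEB}. Take a deterministic Turing machine that never leaves the $N$ cells of its input, whose end cells are marked. Include the head and the control state in the cell contents. The next content of a cell is then determined by the window formed by the cell and its two neighbors.

Let the tiles be these windows, with a symbol $\dashv$ for a missing neighbor. The relation $\mathcal H$ requires that adjacent windows agree on their overlap, or that both have $\dashv$ on their facing sides. The relation $\mathcal V$ preserves the positions of $\dashv$ and updates the middle entry. A window with a halted head has no successor. By induction on $t$, row $t$ of a tiling from the initial configuration lists the windows of configuration $t$. On the path and on the ring, a tiling therefore exists exactly when the machine runs forever.

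For (i), take a machine that evaluates a suitably padded quantified Boolean formula, loops if it is true, and halts otherwise. Lemma \ref{compile} is then a polynomial reduction. For (ii), take a machine that increments an $N$-bit counter cyclically. By Lemma \ref{compile}(ii), every solution takes at least $2^N$ values in $P^N$. A signal takes at most as many values as its length.
\end{proof}

\begin{corollary}\label{dich}
Let $\mathcal G$ be a class of graphs closed under taking subgraphs. Consider networks that satisfy Assumptions \ref{lip} and \ref{dis} and whose graphs belong to $\mathcal G$.
\begin{itemize}
\item[(i)] Suppose that the paths in $\mathcal G$ have bounded length. Then, for all local data and $\varepsilon>0$, the $\varepsilon$-synthesis problem is solvable in $O(N)$ operations. Every instance solvable with margin $\varepsilon$ has a solution of length bounded independently of $N$.
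\item[(ii)] Otherwise, the problem is PSPACE-hard for some local data and $\varepsilon>0$. For some local data and $\varepsilon>0$, instances solvable with margin $\varepsilon$ can require length $2^N$.
\end{itemize}
\end{corollary}
\begin{proof}
Case (i) is Theorem \ref{main}. In case (ii), $\mathcal G$ contains every path, and Theorem \ref{ring} applies.
\end{proof}

\begin{remark}
A nonempty B\"uchi automaton with $s$ states accepts an eventually periodic word of length at most $2s$. In case (ii), every automaton that accepts some solution and only solutions can therefore need $2^{N-1}$ states. Also, unless $\mathrm{NP}=\mathrm{PSPACE}$, no sound assume-guarantee rule with polynomial-size certificates checkable in polynomial time is robustly complete on rings.
\end{remark}

\subsection{Trees}
We next show that the tower in Theorem \ref{main} is necessary. The construction uses nested addresses, in the tradition of \cite{FG}. From now on, $k_d=1$ and $\gamma=1$.

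A \emph{transducer tree} has a finite nondeterministic automaton at each vertex. At each step, a vertex reads the letter written by its parent in that step and writes a letter. It may write on two tracks, with each child reading one fixed track. A requirement is imposed by omitting transitions.

Infinite runs of such a tree are tilings. The tiles are the transitions, $\mathcal H$ matches the letters written and read, and $\mathcal V$ matches consecutive states. The initial row consists of extra tiles that read and write blanks and end in the initial states. In addition to \eqref{safe}, a specification with $|Q|=2$ can require the root to write a given letter infinitely often.

A \emph{format} is a regular set of words, called \emph{blocks}. Blocks contain no blank and finish with an end letter that occurs nowhere else in them. An \emph{input} is an infinite concatenation of blanks and blocks. All transducers below copy the blanks between blocks. To \emph{forward} parts of a block means to copy them and write blanks in place of the rest.

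\begin{definition}
An address system of size $m$ consists of a format, a value in $[m]$ for each block, and, for each $a\in[m]$, a block $\adr a$ of value $a$ and a transducer tree $\tau_a$, such that:
\begin{itemize}
\item[(A1)] $\tau_a$ can run forever on every input whose blocks all lie in $\{\adr b:b\ne a\}$;
\item[(A2)] $\tau_a$ cannot run forever on an input containing a block of value $a$.
\end{itemize}
Its height is the largest height of the trees $\tau_a$.
\end{definition}

\begin{lemma}\label{amp}
An address system of size $m$ and height $H$ yields one of size $2^m$ and height $H+2$. The construction adds a bounded number of letters and of kinds of transducers, each with a bounded number of states.
\end{lemma}
\begin{proof}
Use fresh letters $0,1,\#$. A new block is $b_1v_1\cdots b_kv_k\#$, where $k\ge1$, the $b_j$ are bits, and the $v_j$ are old blocks. Its value is the map $\beta:[m]\to\{0,1\}$ that sends $a$ to the bit preceding the first $v_j$ of value $a$, or to $0$ if there is none. Put $\adr\beta=\beta(1)\adr1\cdots\beta(m)\adr m\#$.

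The root of $\tau_\beta$ copies its input and marks exactly one bit in each block. It has $m$ children, and child $a$ has a copy of $\tau_a$ below it. On each block, child $a$ chooses one of two actions:
\begin{itemize}
\item[(a)] forward only the old block that follows the marked bit;
\item[(b)] forward all old blocks before the marked bit, and require that this bit differ from $\beta(a)$.
\end{itemize}
The transducer of child $a$ depends only on the bit $\beta(a)$.

For (A1), consider $\adr{\beta'}$ with $\beta'(a_0)\ne\beta(a_0)$, and mark the bit before $\adr{a_0}$. Child $a_0$ takes action (b) and all others take action (a). Each $\tau_a$ then receives only blocks $\adr b$ with $b\ne a$.

For (A2), suppose that an infinite run reads a block of value $\beta$. Let $a$ be the value of the old block after the marked bit. By (A2) for $\tau_a$, child $a$ takes action (b), and no earlier old block in this block has value $a$. The marked bit therefore equals $\beta(a)$, which action (b) forbids.
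\end{proof}

\begin{lemma}\label{sim}
Take an address system of size $m$ and height $H$, and a tiling system on a directed path with $m'\le m$ vertices and an initial row that respects $\mathcal H$. There is a transducer tree of height $H+2$ that has a run in which the root writes its end letter infinitely often if and only if the path has a tiling. In every such run, consecutive end letters are more than $m$ steps apart. The tree consists of $O(m)$ new vertices and $O(m^2)$ copies of the trees $\tau_a$. The new transducers belong to a finite list that depends only on the format and the tiling system.
\end{lemma}
\begin{proof}
The root writes blocks $\sigma_1v_1\cdots\sigma_kv_k\#$. Here the labels $\sigma_j$ are tiles, treated as fresh letters, the $v_j$ are address blocks, and $\#$ is fresh. The root has two kinds of children.

For $a\in[m]$, a child $O_a$ forwards exactly one $v_j$ from each block to copies of all the trees $\tau_b$ with $b\ne a$.

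For $a\in[m']$, a child $C_a$ stores a tile, initially the $a$-th tile of the initial row. For each block, it replaces this tile by a $\mathcal V$-successor $\sigma$, and forwards to a copy of $\tau_a$ all $v_j$ with $\sigma_j\ne\sigma$. If $a<m'$, it also guesses $\sigma'$ with $(\sigma,\sigma')\in\mathcal H$. On its second track, it forwards to a copy of $\tau_{a+1}$ all $v_j$ with $\sigma_j\ne\sigma'$.

Consider a run with infinitely many blocks. By (A2), the address block forwarded by $O_a$ has value $a$. Thus every value occurs in every block of the root, which proves the spacing claim. Again by (A2), every address block of value $a\le m'$ is labeled by the tile stored in $C_a$. For $a<m'$, every address block of value $a+1$ is labeled by the guess of $C_a$. This guess therefore equals the tile stored in $C_{a+1}$, and the stored tiles form a tiling.

Conversely, given a tiling, let the root write $\sigma_1(t)\adr1\cdots\sigma_m(t)\adr m\#$ for $t=1,2,\ldots$, with arbitrary labels beyond $m'$. Let $O_a$ forward $\adr a$, and let $C_a$ follow the tiling. By (A1), all subtrees can run forever.
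\end{proof}

Define $\mathrm{tow}(0)=2$ and $\mathrm{tow}(t+1)=2^{\mathrm{tow}(t)}$.

\begin{theorem}\label{tower}
For every $t\ge1$, there is an instance on a tree of height $2t+3$ that satisfies Assumptions \ref{lip} and \ref{dis}, has a solution with margin $1/4$, and has no solution of length at most $\mathrm{tow}(t)$. Its local data satisfy $\X=[-1,1]^n$, $L=R=k_d=1$, $\kappa=1/2$, and $|Q|=2$, while $n$, $r$, $|P|$, and $\overline\alpha/\underline\alpha$ are polynomial in $t$.
\end{theorem}
\begin{proof}
The blocks $0\#$ and $1\#$ form an address system of size $2$ and height $1$, in which each tree refuses one of the two letters. Apply Lemma \ref{amp} $t$ times. Then apply Lemma \ref{sim} with a single, unconstrained tile.

There are $O(t)$ letters and $O(t)$ kinds of transducers. The root needs $O(t)$ states to generate the format, and the other vertices need $O(1)$. The resulting tiling system thus has polynomially many tiles. Apply Lemma \ref{compile}, and require the root to write its end letter infinitely often.

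This instance has a solution with margin $1/4$. In every solution, the modes of the root that write the end letter recur, at distances greater than $\mathrm{tow}(t)$. Any eventual period therefore exceeds $\mathrm{tow}(t)$.
\end{proof}

These trees have no path with more than $4t+5$ vertices. Hence a length bound that is a tower of exponentials in the above parameters must have height linear in $d$.

\subsection{Trees with Disturbances}
Finally, let the dynamics of each subsystem contain an additive disturbance taking two values. A controller is now any causal map from state histories to modes. It is a solution with margin $\varepsilon$ if it meets the specification with that margin for all disturbances. Assumptions \ref{lip} and \ref{dis} are understood with the same disturbance in both copies of a subsystem.

\begin{theorem}\label{game}
There are an affine subsystem with a binary disturbance and an $\varepsilon>0$ for which the $\varepsilon$-synthesis problem is PSPACE-hard on networks of its copies that satisfy Assumptions \ref{lip} and \ref{dis} and whose graphs are trees of height at most nine. The specification consists of a fixed polyhedral safety condition and one recurrence condition at the root.
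\end{theorem}
\begin{proof}
We extend transducer trees in two ways. Before each step, an adversary gives each vertex a bit, which that vertex reads and the controller sees. In addition, transitions have scores in $\{-1,0,1\}$, and at designated vertices the mean score of the children must stay at most $3/4$. The controller resolves all nondeterministic choices.

\emph{Two tests.} Let a block consist of $\ell\ge1$ rounds and an end letter, where a round is a fixed word of three distinct letters. Each test is a star whose hub relays its input to the leaves, together with a bit where stated.

The \emph{lower test} with parameter $j$ has $2^j-1$ leaves, all active at the start of a block. In the first step of a round, each active leaf stores its bit. In the second, the hub writes a bit chosen by the controller, and the leaves storing that bit become inactive. An active leaf cannot read the end letter. This is a form of the splitting gadget of \cite{BDG}.

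By always removing the larger part, the controller passes the test when $\ell\ge j$. By splitting the active leaves as evenly as possible, the adversary keeps at least $2^{j-\ell}-1>0$ of them active when $\ell<j$.

The \emph{upper test} with parameter $j$ has $j$ leaves and a designated hub. Between blocks, all leaves are unused and have score $0$. In the first step of a round, the unused leaves that receive the bit $1$ are called. In the second, the controller assigns each called leaf to side $0$ or side $1$. In the third, the hub writes the bit that it receives from the adversary. The called leaves on that side get score $1$, and the other called leaves get score $-1$. They are now used, and keep these scores until the block ends.

By splitting the called leaves evenly, the controller lets the total score grow by at most one per round. The mean thus stays at most $1/2$ when $\ell\le j/2$. By calling one leaf per round and then naming its side, the adversary raises the mean to $1$ when $\ell\ge j$.

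\emph{Addresses.} Fix $m\ge2$. Give a block with $\ell$ rounds the value $\min\{m,\lfloor\log_2\ell\rfloor+1\}$, and let $\adr a$ have $2^{a-1}$ rounds. The root of $\tau_a$ must forward each block to one of two tests. One is a lower test with parameter $2^a$, available only if $a<m$. The other is an upper test with parameter $2^{a-1}$, available only if $a>1$.

By the preceding estimates, this is an address system of height three in the following sense. In (A1), for each stated input known in advance, the controller can run forever against every adversary with all means at most $1/2$. In (A2), the run fails or some mean exceeds $3/4$ when the adversary uses the two strategies above in all tests. These strategies do not depend on future letters.

The proofs of Lemmas \ref{amp} and \ref{sim} use (A1) only for inputs fixed in advance, and use (A2) only along a single run. They therefore apply unchanged, with the new vertices ignoring their bits.

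Take an instance on a path with $N_0$ vertices from the proof of Theorem \ref{ring}(i). Let $m\ge2$ be least with $N_1=2^{2^m}\ge N_0$, so that $N_1\le\max\{16,N_0^2\}$. The trees just constructed have $O(N_1)$ vertices. Apply Lemma \ref{amp} twice and then Lemma \ref{sim}. This gives, in polynomial time, a tree of height nine whose transducers belong to a fixed finite list. If the path has a tiling, the controller wins with all means at most $1/2$. Otherwise, every controller loses against the fixed adversary.

\emph{Realization.} Modify Lemma \ref{compile} as follows. Use two channels, with $h(x)=(u^0,u^0)$ and $\bar w=(\bar w^\downarrow,\bar w^\uparrow)$. Put $M_{ii^-}=\mathrm{diag}(I/2,0)$. For each child $c$ of a designated vertex $i$ with $j$ children, put $M_{ic}=\mathrm{diag}(0,I/(2j))$. All row sums are at most one.

Add a scalar state $\omega$, whose next value is the disturbance in $\{0,1\}$, and its delayed copy $\omega'(k+1)=\omega(k)$. Both start at $0$, and the initial tiles have bit and score $0$. This fixes the bits of the first step, which is harmless because no test receives a block in that step. Replace $\bar w$ by $2\bar w^\downarrow$ in \eqref{safe}, and add the constraints
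\[
\Big|\omega'-\sum_{\sigma}\mathrm{bit}(\sigma)u^0_\sigma\Big|\le\frac12,\qquad
2\sum_\sigma\mathrm{score}(\sigma)\bar w^\uparrow_\sigma\le\frac34 .
\]
The first forces $p_i(k)$ to read the bit $\omega_i(k)$. The second bounds the mean scores. Safe plays are thus exactly the legal runs. When all means are at most $1/2$, every slack is at least $1/4$. Scaling the least slack to be $1$-Lipschitz gives a guard with a fixed margin $\varepsilon>0$.

Add $2|\Delta\omega|^2+|\Delta\omega'|^2$ to $S$. The dissipation inequality then holds with $\kappa=1/2$ and supply rate $|w|_2^2-|y|_2^2/2$. With the same weights $\mu_i$, convexity gives $\sum_i\mu_i|(My)_i|_2^2\le\frac14\sum_i\mu_i|y_i|_2^2$. Hence \eqref{lmi} holds.
\end{proof}

\section{Conclusion}
For deterministic switched networks satisfying Assumptions \ref{lip} and \ref{dis}, we identified the subgraph-closed classes on which robustly complete synthesis admits symbolic models of size independent of the number of subsystems. They are the classes of bounded path length, where synthesis takes linear time. On all other such classes it is PSPACE-hard. The tower dependence on path length is necessary, and adversarial disturbances make the problem PSPACE-hard even on trees of bounded height. We leave open the exact boundary in the presence of disturbances, and the classification of families of coupling matrices with prescribed weights.

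\end{document}
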